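\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{mono}{Assumption MONO}
\newtheorem*{exog}{Assumption EXOG}
\newtheorem*{reg}{Assumption REG$_j$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A direct proof of identification with subjective ordinal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Respondents who answer on an ordered scale may each place the boundaries between categories differently. Goff (2022) shows that the derivative of the response distribution with respect to an exogenous treatment is nonetheless a density-weighted average of causal effects among respondents who sit on their own boundary. His proof passes through latent quantiles and then invokes a theorem of Hoderlein and Mammen (2007). This paper derives the formula from one substitution in an ordinary integral and one passage to the limit. Of the four regularity conditions in the original statement, only the envelope on a joint density is used. The argument gives the formula at almost every treatment value, and at every value where its right-hand side is continuous. A further paragraph gives it at every value satisfying the remainder condition that the original proof inherits from Hoderlein and Mammen. An example shows that the four conditions alone cannot rule out exceptional values.
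\end{abstract}

\section{Introduction}

An answer of ``seven out of ten'' to a question about life satisfaction reflects both how satisfied a person is and what that person means by seven. Goff (2022) separates the two by writing the response of individual $i$ as
\begin{equation}\label{eq:model}
R_i=r(H_i,V_i),\qquad H_i=h(X_i,U_i),
\end{equation}
where $H_i$ is a latent outcome, $X_i$ is a vector of treatments, and $U_i$ and $V_i$ are unobservables of any dimension. His main result, Theorem 1 of that paper, expresses the derivative of $P(R_i\le r\mid X_i=x)$ through the causal effects $\partial_{x_j}h(x,U_i)$ of those individuals who are about to move above category $r$. His interpretation of regression coefficients and their ratios rests on this formula.

The original proof has three stages. For each reporting type, it converts the derivative of a distribution function into the derivative of a quantile function. It then differentiates under the integral over types. Finally it cites Hoderlein and Mammen (2007) to turn the quantile derivative into an average causal effect. Most of the work lies in that citation.

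This paper observes that the formula is much easier to prove in integrated form. Let $Z_s$ be the amount by which one person's latent outcome exceeds that person's threshold when the treatment equals $s$. The substitution $z=Z_s$ gives
\begin{equation}\label{eq:intro}
\frac1\epsilon\int_{Z_a}^{Z_b}\one(0<z\le\epsilon)\,dz
=\int_a^b\frac1\epsilon\,\one(0<Z_s\le\epsilon)\,\frac{dZ_s}{ds}\,ds .
\end{equation}
Now take expectations and let $\epsilon\downarrow0$. The left side becomes the change in the share of people above their thresholds. The integrand on the right becomes the density at the threshold times the mean causal effect there. Bounded convergence justifies both limits. No quantile appears, the density need not be positive, and differentiability of the response distribution comes out as a conclusion.

The ingredients are classical. Eq.~\eqref{eq:intro} is a signed version of the device that Kac (1943) used to count the zeros of a function. The closest earlier derivation of a formula of this kind that I know is that of Hong (2009), in the simulation literature. The contribution here is to show that \eqref{eq:intro} and Goff's envelope condition already make a complete proof.

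\medskip
\noindent\textit{Outline of paper:} Section \ref{sec:model} sets out the model. Section \ref{sec:main} states the theorem and explains at which treatment values it holds. Appendix \ref{sec:lit} compares the argument with earlier ones, and Appendix \ref{sec:proofs} contains the proofs.

\section{Model}\label{sec:model}

The setting is that of Goff (2022). The data are $(R_i,X_i,W_i)$, where $W_i$ collects control variables, $R_i$ is generated by \eqref{eq:model}, and $H_i$ is a scalar. All functions are measurable. In conditioning sets I abbreviate $X_i=x$, $V_i=v$, $W_i=w$ to $x,v,w$.

\subsection{Monotone reporting}

\begin{mono}
For every $v$, the map $y\mapsto r(y,v)$ is nondecreasing and left-continuous.
\end{mono}

\noindent For a category $r$, let $\tau_v(r)=\sup\{y:r(y,v)\le r\}\in[-\infty,\infty]$. Monotonicity puts every $y<\tau_v(r)$ in this set, and left-continuity puts $\tau_v(r)$ in it when it is finite. Hence
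\begin{equation}\label{eq:threshold}
r(y,v)\le r\iff y\le\tau_v(r).
\end{equation}

\subsection{Exogenous treatments}

\begin{exog}
$X_i\indep V_i\mid W_i$, and $X_i\indep U_i\mid(V_i,W_i)$.
\end{exog}

\noindent As in the original paper, the conditional laws of $V_i$ and $U_i$ are accordingly taken not to depend on $x$. With \eqref{eq:threshold}, this gives
\begin{equation}\label{eq:mixture}
P(R_i\le r\mid x,w)=\int P\big(h(x,U_i)\le\tau_v(r)\mid v,w\big)\,dF_{V|W}(v|w).
\end{equation}

\section{What a derivative of the response distribution identifies}\label{sec:main}

Fix $r$, $w$ and all components of $x$ except $x_j$. Let $x_j$ range over an open interval on which the marginal effects $\partial_{x_j}h(x,u)$ exist. Goff lists four regularity conditions.

\begin{reg}
(i) $X_{ji}$ has a continuous distribution. (ii) $H_i$ has a conditional density $f_H(y|x,v,w)$. (iii) The conditional quantiles of $H_i$ given $x,v,w$ have $x_j$-derivatives bounded above by a constant. (iv) Given $x,v,w$, the pair $(H_i,\partial_{x_j}h(x,U_i))$ has a density $p$, and for all values of the arguments
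\[
p(y,t|x,v,w)\le c(t),\qquad\text{where } K:=\int|t|\,c(t)\,dt<\infty .
\]
\end{reg}

The theorem conditions on the null event $H_i=\tau_v(r)$, so it has no meaning until a version of the density is specified. Goff does this in the course of his proof, by reading densities as derivatives in the level of $H_i$. I maintain the same convention: at a finite threshold $y=\tau_v(r)$, for every interval $I$,
\begin{equation}\label{eq:version}
\partial_y P\big(H_i\le y,\ \partial_{x_j}h(x,U_i)\in I\mid x,v,w\big)=\int_I p(y,t|x,v,w)\,dt ,
\end{equation}
and the case $I=\mathbb R$ gives $f_H(y|x,v,w)$.\footnote{By dominated convergence, \eqref{eq:version} is automatic if $p$ is continuous in $y$ and $c$ is integrable. I assume neither.} The product that appears in the theorem is then
\begin{equation}\label{eq:m}
f_H(\tau_v(r)|x,v,w)\cdot\E\big[\partial_{x_j}h(x,U_i)\mid H_i=\tau_v(r),x,v,w\big]
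=\int t\,p(\tau_v(r),t|x,v,w)\,dt .
\end{equation}
It is read as zero if the density vanishes or the threshold is infinite.

\subsection{The identification formula}

\begin{theorem}\label{thm:main}
Let MONO, EXOG and part (iv) of REG$_j$ hold. Then
\begin{multline}\label{eq:main}
\partial_{x_j}P(R_i\le r\mid x,w)\\
=-\E\Big\{f_H(\tau_{V_i}(r)|x,V_i,w)\cdot
\E\big[\partial_{x_j}h(x,U_i)\mid H_i=\tau_{V_i}(r),x,V_i,w\big]\ \Big|\ W_i=w\Big\}
\end{multline}
in each of the following senses.
\begin{itemize}
\item[(a)] The function $x_j\mapsto P(R_i\le r\mid x,w)$ is $K$-Lipschitz and is an indefinite integral of the right-hand side. In particular, \eqref{eq:main} holds for almost every $x_j$.
\item[(b)] Eq.~\eqref{eq:main} holds at every $x$ where its right-hand side is continuous in $x_j$.
\item[(c)] Eq.~\eqref{eq:main} holds at every $x$ where, for almost every $v$ and every $\eta>0$,
\begin{equation}\label{eq:rem}
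P\Big(\big|h(x+\delta e_j,U_i)-h(x,U_i)-\delta\,\partial_{x_j}h(x,U_i)\big|>\eta|\delta|\ \Big|\ x,v,w\Big)=o(|\delta|)
\end{equation}
as $\delta\to0$. Here $e_j$ is the $j$th unit vector.
\end{itemize}
\end{theorem}

\noindent Eq.~\eqref{eq:main} is Goff's formula. Part (a) obtains it with nothing added to his listed assumptions. When $X_{ji}$ has a density given the other regressors, it says that the formula holds at $(X_i,W_i)$ with probability one. Part (b) gives it at every point in models with the usual continuity. Condition \eqref{eq:rem} is the differentiability hypothesis of Hoderlein and Mammen (2007). Goff refers to that paper for his regularity conditions and relies on them in applying its theorem. Part (c) therefore covers every point that the original proof reaches.

\medskip
\noindent\textbf{Intuition for Theorem \ref{thm:main}:} As the treatment rises from $a$ to $b$, a respondent may cross the threshold many times. Each upward passage through the strip $(0,\epsilon]$ adds one to the right side of \eqref{eq:intro}, and each downward passage subtracts one. The total depends only on where the respondent starts and ends. This is why $h$ need not be monotone, and why the crossings never have to be located.

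\medskip
\noindent\textit{Mean regression:} With categories $0,1,\dots,\bar R$, we have $\E[R_i|x,w]=\bar R-\sum_{r<\bar R}P(R_i\le r|x,w)$. Summing \eqref{eq:main} over $r$ and changing the sign gives Goff's formula for $\partial_{x_j}\E[R_i|x,w]$.

\subsection{Exceptional treatment values}

One might hope to obtain \eqref{eq:main} at every $x$ from the four parts of REG$_j$ alone. No proof can do so.

\begin{proposition}\label{prop:example}
There is a model satisfying MONO, EXOG and REG$_j$ in which both sides of \eqref{eq:main} exist at $x=0$ and differ. In this model $h(\cdot,u)$ is smooth for every $u$, and $p(\cdot,\cdot|x)$ is smooth and positive for every $x$.\footnote{As in a probit model, $H_i$ has full support, so REG$_j$(iii) concerns the quantiles at levels in $(0,1)$.}
\end{proposition}

\noindent In the example, a group whose size is of order $|x|$ is displaced by an amount of order $|x|$ near the threshold. This changes the response probability to first order, but leaves no trace in the distribution of marginal effects at $x=0$. The conditions in (b) and (c) each exclude this behavior.

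\section{Conclusion}

Goff's identification formula is the population average of the substitution rule, applied to each respondent's potential outcomes. The envelope in REG$_j$(iv) justifies both the averaging and the limit, and the bound on quantile derivatives can be dropped. A further condition is needed only to guarantee the formula at one prescribed treatment value. Averages over a treatment that has a conditional density require none.

\appendix

\section{Relationship to existing proofs}\label{sec:lit}

\subsection{Arguments through quantiles or inverse functions}

Hoderlein and Mammen (2007) expand a probability around a moving quantile, treating the movement of the quantile and that of the outcome separately. Sasaki (2015) represents the quantile derivative by integrals over a level set in the space of unobservables. A reporting threshold does not move with $x$, so a proof of \eqref{eq:main} based on these results must introduce quantiles and then remove them. The proof below avoids this round trip. Its part (c) borrows from Hoderlein and Mammen the idea of replacing $h$ by its tangent line. Parts (a) and (b) involve no expansion at all.

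Chernozhukov et al.\ (2015, Lemma 1) and Chernozhukov, Fern\'andez-Val and Newey (2019, Theorem 1) treat the distribution function directly. They assume that $\partial_xh$ is bounded and that $h$ increases in one scalar component of $U_i$, with slope bounded away from zero, so that it can be inverted. Goff's model need not have such a component.

\subsection{Arguments through smoothing}

Hong (2009) differentiates the expectation of a hinge function such as $\max\{y-h(x,U_i),0\}$ in both $x$ and $y$, and exchanges the two derivatives. This uses a Lipschitz bound on $h(\cdot,U_i)$, together with differentiability and continuity assumptions on the distribution. Hong and Liu (2010) build an estimator on the result. Hoderlein and Mammen (2009) and Kasy (2022) give a differential form of the same relation, in which the derivative of the density is minus the divergence of a flow.

The left side of \eqref{eq:intro} is the increment of a ramp function, which is a difference quotient of two hinges. Its expectation can thus be viewed as a finite-difference form of Hong's argument, or as a weak form of the flow equation. Keeping $a$ and $b$ apart while $\epsilon\downarrow0$ is what removes the exchange of derivatives, and with it the smoothness assumptions on the distribution.

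\section{Proofs}\label{sec:proofs}

Besides Fubini's theorem and dominated convergence, I use the fundamental theorem of calculus in two standard forms. An indefinite integral has its integrand as derivative almost everywhere, and at each point where the integrand is continuous. A function that is differentiable at every point of $[a,b]$, with integrable derivative, is the integral of that derivative (Rudin 1987, Theorem 7.21).

\subsection{Proof of Theorem \ref{thm:main}, parts (a) and (b)}

Write $s$ for $x_j$. Fix $v$, and let $P_v$ and $\E_v$ refer to the law of $U_i$ given $v,w$. Put
\[
Z_s=h(x,U_i)-\tau_v(r),\qquad D_s=\partial_{x_j}h(x,U_i),\qquad G_v(s)=P_v(Z_s\le0),
\]
and let $m_v(s)$ denote the quantity \eqref{eq:m}, so that $|m_v|\le K$. It suffices to show that for all $a<b$,
\begin{equation}\label{eq:integrated}
G_v(a)-G_v(b)=\int_a^b m_v(s)\,ds .
\end{equation}
Indeed, integrating \eqref{eq:integrated} over $v$ gives (a), by \eqref{eq:mixture} and Fubini's theorem, and (a) implies (b). If $\tau_v(r)$ is infinite, both sides of \eqref{eq:integrated} vanish, so let it be finite.

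By EXOG and REG$_j$(iv), for every interval $B$ of length $|B|$,
\begin{equation}\label{eq:bound}
\E_v\big[|D_s|\,\one(Z_s\in B)\big]\le K|B| .
\end{equation}
The convention \eqref{eq:version} gives
\begin{equation}\label{eq:window}
\lim_{\epsilon\downarrow0}\ \epsilon^{-1}\,\E_v\big[D_s\,\one(0<Z_s\le\epsilon)\big]=m_v(s).
\end{equation}
To check this, replace $D_s$ here by $\psi(D_s)$, and the factor $t$ in \eqref{eq:m} by $\psi(t)$, for a step function $\psi$. The limit then holds by \eqref{eq:version}. The replacement changes each side by at most $\int|t-\psi(t)|c(t)\,dt$, uniformly in $\epsilon$, and this can be made arbitrarily small.

For almost every $U_i$, the substitution $z=Z_s$ gives\footnote{No continuity of $D_s$ is needed. By \eqref{eq:bound}, almost surely $\int_a^b|D_s|\one(|Z_s|\le n)\,ds<\infty$ for all integers $n$. Since $Z_s$ is continuous and hence bounded on $[a,b]$, the path $D_s$ is integrable. The chain rule and the fundamental theorem then give $\int_{Z_a}^{Z_b}k(z)\,dz=\int_a^bk(Z_s)D_s\,ds$ for continuous $k$. By dominated convergence this extends to $k=\one_{(0,\epsilon]}$, which is a bounded pointwise limit of continuous functions.}
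\[
\frac1\epsilon\int_{Z_a}^{Z_b}\one(0<z\le\epsilon)\,dz
=\int_a^b\frac1\epsilon\,D_s\,\one(0<Z_s\le\epsilon)\,ds .
\]
The left side lies in $[-1,1]$ and tends to $\one(Z_a\le0)-\one(Z_b\le0)$ as $\epsilon\downarrow0$. Its expectation therefore tends to $G_v(a)-G_v(b)$. On the right, \eqref{eq:bound} allows the expectation to be taken inside the integral, and bounds the resulting integrand by $K$. That integrand tends to $m_v(s)$ by \eqref{eq:window}. Bounded convergence gives \eqref{eq:integrated}. \qed

\subsection{Proof of Theorem \ref{thm:main}, part (c)}

Shift $s$ so that the point in question is $s=0$. By \eqref{eq:integrated}, every $G_v$ is $K$-Lipschitz. By \eqref{eq:mixture} and bounded convergence, it is then enough to show that $G_v'(0)=-m_v(0)$ for each $v$ that satisfies \eqref{eq:rem} and has a finite threshold. Let $\nu(I)$ be the right side of \eqref{eq:version}, so that $\nu(\mathbb R)<\infty$ and $\int t\,d\nu=m_v(0)$.

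Fix $\eta>0$ and let $I_n=((n-\frac12)\eta,(n+\frac12)\eta]$ for integers $n$. By \eqref{eq:rem}, outside one event of probability $o(|\delta|)$, $D_0\in I_n$ implies $|Z_\delta-Z_0-n\eta\delta|\le2\eta|\delta|$. Up to $o(|\delta|)$, the difference $G_v(\delta)-G_v(0)$ therefore lies between the two sums
\[
S_\pm(\delta)=\sum_n\Big\{P_v\big(Z_0\le-(n\pm2)\eta\delta,\ D_0\in I_n\big)-P_v\big(Z_0\le0,\ D_0\in I_n\big)\Big\}.
\]
After division by $\delta$, the $n$th term tends to $-(n\pm2)\eta\,\nu(I_n)$ by \eqref{eq:version}. For $n\ne0$ this quotient is at most $(|n|+2)\eta\int_{I_n}c(t)\,dt\le6\int_{I_n}|t|c(t)\,dt$ in absolute value, and these bounds are summable. Hence $S_\pm(\delta)/\delta\to-\sum_n(n\pm2)\eta\,\nu(I_n)$ as $\delta\to0$. Both limits are within $3\eta\,\nu(\mathbb R)$ of $-m_v(0)$. Let $\eta\downarrow0$. \qed

\subsection{Proof of Proposition \ref{prop:example}}

Take $V$ and $W$ constant and $R=\one(H>0)$. Let $X$ be uniform on $(-1,1)$ and independent of a standard normal pair $U=(U_1,U_2)$. Then MONO, EXOG and REG$_j$(i) hold. For each $x$, the variables
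\[
N_x=U_1\cos x+U_2\sin x,\qquad N_x'=-U_1\sin x+U_2\cos x
\]
are independent standard normals. Denote their density by $\phi$ and their distribution function by $\Phi$. Define
\[
h(x,U)=g(x,N_x),\qquad g(x,z)=z+\frac{x^3}{x^2+z^2},\qquad g(0,0)=0 .
\]
If $U_1\ne0$, the denominator never vanishes. If $U_1=0$, the fraction equals $x/(1+U_2^2(\sin x/x)^2)$. In both cases $h$ is smooth in $x$.

Away from the origin, the partial derivatives of $g$ are
\[
g_z=1-\frac{2x^3z}{(x^2+z^2)^2}\in\Big[\frac13,\frac53\Big],\qquad
g_x=\frac{x^2(x^2+3z^2)}{(x^2+z^2)^2}\in[0,2],
\]
where the first range uses $\max_q 2q/(1+q^2)^2=3\sqrt3/8<2/3$. At the origin both equal one. So $g(x,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. The $\alpha$-quantile of $H$ given $x$ is $g(x,\Phi^{-1}(\alpha))$, whose derivative in $x$ lies in $[0,2]$. This gives REG$_j$(ii) and (iii).

For $x\ne0$ we have $\partial_xh=g_x+g_zN_x'$, so
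\[
p\big(g(x,z),t\,\big|\,x\big)=\frac{\phi(z)}{g_z^2}\,\phi\Big(\frac{t-g_x}{g_z}\Big).
\]
At $x=0$ we have $(h,\partial_xh)=(U_1,U_2)$ almost surely, so $p(y,t|0)=\phi(y)\phi(t)$. Each of these densities is smooth, positive and bounded by $c(t)=9\phi(0)\,\phi\big(\frac35\max\{|t|-2,0\}\big)$. This gives REG$_j$(iv) and \eqref{eq:version}.

At $x=0$ and $r=0$, the right side of \eqref{eq:main} is $-\phi(0)\int t\phi(t)\,dt=0$. Let $\kappa>0$ solve $\kappa+\kappa^3=1$. Then $g(x,-\kappa x)=0$ for every $x$, so $P(R\le0\mid x)=\Phi(-\kappa x)$. The left side of \eqref{eq:main} at $x=0$ is thus $-\kappa\phi(0)\ne0$. \qed

\end{document}
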